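# On the achievable degree of stability in two negative imaginary state feedback problems: convex solutions within universal factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers how fast a closed-loop system can be made to decay when state feedback must also make it negative imaginary (NI). Two forms of this problem are solved by convex programming, up to factors that depend neither on the plant nor on its order.

The first concerns the closed-loop poles under static feedback. The plant is controllable, collocated and SISO, with relative degree one or two and simple nonzero imaginary zeros, as for an undamped flexible structure. From the zeros we construct a convex set of NI gains which contains every NI gain with degree of stability $\epsilon$, and whose members all have degree of stability at least $\epsilon/250$. For $M$ equally spaced pairs of zeros, we find the sharp asymptotic value of the optimum, which has order $1/\log M$.

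The second concerns the decay of stored energy under dynamic feedback. The plant may be MIMO and non-collocated with arbitrary zeros, provided that its disturbance matrix has full column rank. One set of linear matrix inequalities bounds the energy decay rate for linear time-invariant controllers of every order, and yields a controller of plant order that achieves a third of this bound.

## I. Introduction

Negative imaginary (NI) systems theory treats the robust control of flexible structures with collocated force actuators and position sensors [1]–[3]. Neglected modes are represented by an uncertainty $w=\Delta(s)z$. If a controller makes the nominal transfer function from $w$ to $z$ stable and NI, then stability against strictly negative imaginary (SNI) uncertainty reduces to gain conditions at zero and infinite frequency. The purpose of vibration control is damping, so one also needs to know how fast such a closed loop can be.

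NI state feedback gains can be found from linear matrix inequalities (LMIs) [2] or from a Riccati equation [4]. In [4]–[6], a degree of stability $\epsilon$ is obtained by designing for $A+\epsilon I$ in place of $A$. Dannatt and Petersen [7] studied how large this perturbation can be. For SISO plants with distinct zeros, at most one of them unstable, they related its range to the slowest stable zero.

That analysis concerns one design method, and leaves open what NI feedback itself can achieve. The difference is greatest for the structures that motivate the theory. An undamped collocated structure has imaginary zeros, so the perturbation method gives it no positive degree of stability, although such zeros are compatible with NI feedback [8]. Direct optimization is difficult, since the spectral abscissa is in general neither convex nor Lipschitz [9]. It has an explicit solution when the characteristic polynomial is subject to one affine constraint [10], but here each pair of zeros imposes a constraint.

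In this paper we give convex conditions that are sufficient and, up to a universal factor, also necessary. We consider two cases.

1. *Static feedback for collocated SISO plants with imaginary zeros.* Theorem 1 determines the best degree of stability over all NI gains within a factor of 250. Theorem 2 gives its exact asymptotic value for equally spaced zeros, with an extension to uniform damping.
2. *Dynamic feedback for MIMO plants.* Speed is now measured by the decay of a quadratic NI storage function. Theorem 3 determines the best rate over linear time-invariant (LTI) controllers of all orders within a factor of 3. Nothing is assumed about zeros, relative degree or collocation.

Several related ideas should be credited. The parametrization used in the first case is the classical Hermite–Biehler one. Veselić [11] computed energy integrals for rank-one damping explicitly, and Estévez and Yakubovich [12] estimated the decay of linear quadratic regulators from frequency gaps. The logarithm in Theorem 2 is a finite counterpart of Baranov's example, described in [13], that the positive integers are not the spectrum of a meromorphic inner function with bounded derivative.

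In the second case, we relax the common Lyapunov matrix of multiobjective synthesis [14]. Proving decay with a modified energy is the idea of hypocoercivity [15], and dynamic state feedback was used to combine separately designed gains in [16]. We are not aware of earlier order-independent approximation results for either of our problems.

## II. Preliminary Definitions

Consider the system
$$
\dot\chi=\mathcal A\chi+\mathcal Bw,\qquad z=\mathcal C\chi, \tag{1}
$$
with $\mathcal A$ Hurwitz and square transfer function $G(s)=\mathcal C(sI-\mathcal A)^{-1}\mathcal B$. We write $\|\xi\|_Y^2=\xi^TY\xi$.

**Definition 1.** The system (1) is NI if $j(G(j\omega)-G(j\omega)^*)\ge0$ for all $\omega>0$, and SNI if this inequality is strict. Its *degree of stability* is $-\max_i\operatorname{Re}\lambda_i(\mathcal A)$.

**Definition 2.** A *storage matrix* of (1) is a symmetric matrix $\mathcal Y>0$ such that
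$$
\mathcal A\mathcal Y+\mathcal Y\mathcal A^T\le0,\qquad \mathcal B+\mathcal A\mathcal Y\mathcal C^T=0. \tag{2}
$$

**Lemma 1** ([1], [3]). *If (1) has a storage matrix, then it is NI and $G(0)=\mathcal C\mathcal Y\mathcal C^T$. It is SNI if, in addition, the inequality in (2) is strict and $\mathcal B$ has full column rank. Every minimal NI system (1) has a storage matrix.*

The NI and SNI assertions can be read from the identity
$$
j(G-G^*)=-\omega\,\mathcal C\Phi(\mathcal A\mathcal Y+\mathcal Y\mathcal A^T)\Phi^*\mathcal C^T,\qquad \Phi=(j\omega I-\mathcal A)^{-1}.
$$

**Lemma 2** ([5]). *If (1) is SISO and NI with $G\ne0$, then $G(s+\eta)$ is SNI for every $\eta>0$.*

The stored energy $\frac12\chi^T\mathcal Y^{-1}\chi$ does not increase when $w=0$. The largest fraction of it that can remain at time $t$ is
$$
E(t)=\|\mathcal Y^{-1/2}e^{\mathcal At}\mathcal Y^{1/2}\|^2\le1 .
$$

**Definition 3.** The *energy degree of stability* of (1), with respect to $\mathcal Y$, is
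$$
\rho=\Big(2\int_0^\infty E(t)\,dt\Big)^{-1}.
$$

Thus $\rho=\epsilon$ when $E(t)=e^{-2\epsilon t}$. Since the norm dominates the spectral radius, $\rho$ never exceeds the degree of stability. Unlike the latter, it accounts for any delay before the decay begins.

## III. Negative Imaginary State Feedback

In this section we state the two problems, parametrize the static NI gains, and introduce the convex synthesis conditions.

### A. Problem Formulation

The plant is
$$
\dot x=Ax+B_1w+B_2u,\qquad z=C_1x, \tag{3}
$$
where $x\in\mathbb R^n$ and $w,z\in\mathbb R^m$.

For static feedback $u=Kx$, let $\mathcal K_\epsilon$ be the set of gains for which the closed loop is NI with degree of stability at least $\epsilon>0$. The first problem is to find
$$
\epsilon_s=\sup\{\epsilon:\mathcal K_\epsilon\neq\emptyset\}.
$$
We study it under the following assumption.

**Assumption 1.** We have $m=1$ and $B_1=B_2=B$, the pair $(A,B)$ is controllable, and
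$$
C_1\operatorname{adj}(sI-A)B=b(s):=\prod_{k=1}^M(s^2+\omega_k^2).
$$
Here $M\ge1$, $0<\omega_1<\dots<\omega_M$, and $n=2M+r$ with $r\in\{1,2\}$.

The open-loop poles are arbitrary. We put $\omega_0=0$ and $\omega_{-k}=-\omega_k$, and call $\omega_{-M},\dots,\omega_M$ the *nodes*. When $r=1$, the numbers $j\omega_k$ are the eigenvalues of the matrix $A_q$ of [7].

The second problem allows controllers of any order,
$$
\dot x_c=A_cx_c+B_cx,\qquad u=C_cx_c+D_cx. \tag{4}
$$
Let $\rho_d$ be the supremum of $\rho$ over all stabilizing controllers (4) and all storage matrices of the resulting closed loops, with $\rho_d=0$ if there are none. For this problem we need only the following.

**Assumption 2.** The matrix $B_1$ has full column rank.

### B. Preliminary Results

Let $a$ be a real monic Hurwitz polynomial of degree $n$. Write its roots as $j\zeta_i$, where $\zeta_i=\alpha_i+j\beta_i$, so that its degree of stability is $\min_i\beta_i$. The argument of $a(j\omega)$ and its derivative are
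$$
\phi(\omega)=\sum_i\arctan\frac{\omega-\alpha_i}{\beta_i},\qquad
\phi'(\omega)=\sum_i\frac{\beta_i}{(\omega-\zeta_i)(\omega-\bar\zeta_i)}. \tag{5}
$$
The function $\phi$ is odd and increasing, and $|\phi|<n\pi/2$.

**Lemma 3.** *Under Assumption 1, a gain $K$ gives an asymptotically stable NI closed loop if and only if $a(s)=\det(sI-A-BK)$ has the form*
$$
a(s)=c\,s\,b(s)\Big[1+\nu s+\sum_{k=-M}^M\frac{\mu_k}{s-j\omega_k}\Big],\qquad \mu_k=\mu_{-k}>0, \tag{6}
$$
*where $\nu=0$, $c=1$ if $r=1$, and $\nu=1/c>0$ if $r=2$. In this case $\phi(\omega_k)=k\pi$ and*
$$
\cot\phi(\omega)=f(\omega):=\sum_k\frac{\mu_k}{\omega-\omega_k}-\nu\omega,\qquad f(\zeta_i)=-j. \tag{7}
$$
*Every real monic Hurwitz polynomial of degree $n$ with $\phi(\omega_k)=k\pi$ for $1\le k\le M$ has the form (6).*

*Proof.* The closed-loop transfer function is $b/a$. It is NI exactly when $b(j\omega)\operatorname{Im}a(j\omega)\ge0$ for $\omega>0$. Since $b(j\omega)$ changes sign at each positive node, $\operatorname{Im}a(j\omega)$ must vanish there. It also vanishes there if $\phi(\omega_k)=k\pi$.

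In either case, this odd polynomial of degree at most $2M+1$ equals $c\,\omega\,b(j\omega)$. We have $c>0$ because $a$ is Hurwitz. Hence $\sin\phi$ vanishes precisely at the nodes, and $\phi(\omega_k)=k\pi$.

The odd rational function $\cot\phi=\operatorname{Re}a(j\omega)/\operatorname{Im}a(j\omega)$ has residue $1/\phi'(\omega_k)>0$ at $\omega_k$. Its polynomial part is $0$ if $r=1$ and $-\omega/c$ if $r=2$. The identity $a(j\omega)=c\,\omega\,b(j\omega)(f(\omega)+j)$ now gives (6) and (7).

Conversely, the bracket in (6) has real part at least one in the closed right half-plane away from its poles, and $a(j\omega_k)\ne0$. So $a$ is Hurwitz, and $b(j\omega)\operatorname{Im}a(j\omega)=c\,\omega\,b(j\omega)^2\ge0$ for $\omega>0$. ∎

By controllability, each admissible pair $(\mu,\nu)$ in (6) determines exactly one gain $K(\mu,\nu)$.

### C. Convex Synthesis Conditions

*Static feedback.* For each node, define
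$$
R_k=\sum_{l\ne k}\frac{\mu_l}{\omega_k-\omega_l}-\nu\omega_k,\qquad
S_k=\sum_{l\ne k}\frac{\mu_l}{(\omega_k-\omega_l)^2}+\nu,
$$
$$
q_k=\frac{1+R_k^2}{\mu_k}+8S_k .
$$

Fix $\epsilon>0$. We call $\omega_k$ *crowded* if $|k|<M$ and both neighbouring nodes lie within $\epsilon/20$ of it. For a crowded node, let
$$
I_k=\{l:|\omega_l-\omega_k|\le\epsilon/10\}.
$$
Let $p_k$ be the polynomial of degree less than $|I_k|$ with $p_k(\omega_l)=l\pi$ for $l\in I_k$, and put
$$
h_k(\zeta)=(f(\zeta)+j)\,e^{-jp_k(\zeta)}\sin p_k(\zeta).
$$
The sine cancels the poles of $f$ indexed by $I_k$. Also, $p_k$ depends only on the nodes and on $\epsilon$, so $h_k$ is affine in $(\mu,\nu)$.

**Definition 4.** The set $\mathcal C_\epsilon$ consists of the gains $K(\mu,\nu)$ such that
$$
q_k\le250/\epsilon \tag{8}
$$
at every node that is not crowded, and
$$
\operatorname{Re}h_k(\zeta)\ge1/3\quad\text{for all }|\zeta-\omega_k|\le\epsilon/20 \tag{9}
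$$
at every crowded node.

Condition (8) is a second-order cone constraint on $(\mu,\nu)$. Condition (9) is an infinite family of linear constraints, which need only be imposed on the boundary circle.

*Dynamic feedback.* The variables are symmetric matrices $X,Y$ and matrices $U,W$. With
$$
L=AY+B_2W,\qquad N=AX+B_2U,
$$
consider the LMIs
$$
L+L^T\le0,\qquad B_1+LC_1^T=0, \tag{10}
$$
$$
0<X<Y,\qquad N+N^T\le-2\epsilon Y. \tag{11}
$$

Condition (10) is the usual NI synthesis condition [2] for the gain $WY^{-1}$. Condition (11) certifies decay for a different gain, $UX^{-1}$, which need not give an NI closed loop. To combine the two, put
$$
Q=-(N+N^T),\qquad T=N^TC_1^T(B_1^TB_1)^{-1}B_1^T,
$$
and define the following controller of order $n$:
$$
\begin{aligned}
\xi_1&=X^{-1}(x_c+Tx), & \xi_2&=(Y-X)^{-1}(x-x_c-Tx),\\
u&=U\xi_1+(W-U)\xi_2, & \dot x_c&=N\xi_1+Q\xi_2-T(Ax+B_2u).
\end{aligned} \tag{12}
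$$

## IV. The Achievable Degree of Stability

We first prove three local estimates for the static problem. The main results and their proofs then follow.

### A. Preliminary Results

Assumption 1 holds throughout this subsection. The first lemma shows that $q_k$ controls all closed-loop poles whose frequency is closest to $\omega_k$.

**Lemma 4.** *Let $a$ have the form (6). If $\omega_k$ is a node nearest to $\omega\in\mathbb R$, then $\phi'(\omega)\le q_k$. In particular, $\beta_i\ge1/q_k$ whenever $\omega_k$ is a node nearest to $\alpha_i$.*

*Proof.* By continuity we may assume that $t=\omega-\omega_k\ne0$. For $l\ne k$ we have $(\omega-\omega_l)/(\omega_k-\omega_l)\ge1/2$. Hence
$$
-f'(\omega)\le\frac{\mu_k}{t^2}+4S_k,\qquad f(\omega)=\frac{\mu_k}{t}+R_k-t\tilde S,
$$
where
$$
\tilde S=\sum_{l\ne k}\frac{\mu_l}{(\omega-\omega_l)(\omega_k-\omega_l)}+\nu\le2S_k .
$$
Using $(f-R_k)^2\le(1+f^2)(1+R_k^2)$, we obtain
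$$
\frac{\mu_k}{t^2}=\tilde S+\frac{f-R_k}{t}
\le2S_k+\frac{\mu_k}{2t^2}+\frac{(1+f^2)(1+R_k^2)}{2\mu_k}.
$$
It follows that $-f'\le8S_k+(1+f^2)(1+R_k^2)/\mu_k$. Therefore $\phi'=-f'/(1+f^2)\le q_k$. Finally, (5) gives $\phi'(\alpha_i)\ge1/\beta_i$. ∎

**Lemma 5.** *If $K\in\mathcal K_\epsilon$ and $\omega_k$ is not crowded, then (8) holds.*

*Proof.* Write $\phi(\omega_k+t)=k\pi+\tau t+c_2t^2+c_3t^3+\cdots$. Comparing $\cot\phi$ with $f=\mu_k/t+R_k-S_kt+O(t^2)$ gives
$$
\mu_k=\frac1\tau,\qquad R_k=-\frac{c_2}{\tau^2},\qquad
S_k=\frac\tau3+\frac{c_3}{\tau^2}-\frac{c_2^2}{\tau^3}.
$$
Differentiating (5) and using $\beta_i\ge\epsilon$, we have
$$
c_3=\sum_i\frac{\beta_i\big((\omega_k-\alpha_i)^2-\beta_i^2/3\big)}{|\omega_k-\zeta_i|^6}
\le\frac1\epsilon\sum_i\frac{\beta_i^2}{|\omega_k-\zeta_i|^4}\le\frac{\tau^2}{\epsilon}.
$$
Thus $R_k^2/\mu_k+S_k\le\tau/3+1/\epsilon$, and so $q_k\le11\tau/3+8/\epsilon$.

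On at least one side of $\omega_k$ there is no other node within $\epsilon/20$. On that interval $\phi$ changes by at most $\pi$. Since $|\omega_k\pm t-\zeta_i|\le(1+t/\epsilon)|\omega_k-\zeta_i|$ for $t\ge0$,
$$
\pi\ge\tau\int_0^{\epsilon/20}(1+t/\epsilon)^{-2}dt=\frac{\tau\epsilon}{21}.
$$
Hence $q_k\le(77\pi+8)/\epsilon<250/\epsilon$. ∎

At a crowded node, $\epsilon q_k$ can be arbitrarily large. However, a large phase slope forces many nodes to lie nearby, and these determine the analytic continuation of $\phi$ with exponentially small error.

**Lemma 6.** *If $K\in\mathcal K_\epsilon$ and $\omega_k$ is crowded, then (9) holds.*

*Proof.* Rescale frequency so that $\epsilon=1$. Put $\tau=\phi'(\omega_k)$ and $\ell=|I_k|\ge3$. With $v_i=1/(\omega_k-\zeta_i)$,
$$
\phi'(\omega_k+t)=\sum_i\frac{\beta_i|v_i|^2}{(1+v_it)(1+\bar v_it)},\qquad |v_i|\le1 .
$$
So $\phi(\omega_k+t)$ is analytic for $|t|<1$, and each Taylor coefficient of positive order has modulus at most $\tau$. On the disc $|t|\le1/10$, this gives
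$$
|\phi'-\tau|\le\frac\tau4,\qquad \frac{|\phi^{(\ell)}|}{\ell!}\le\tau\Big(\frac{10}9\Big)^{\ell+1}. \tag{13}
$$
Along the real diameter of this disc, $\phi$ increases by at least $3\tau/20$ and meets exactly $\ell$ multiples of $\pi$. Therefore
$$
\tau/20\le(\ell+1)\pi/3. \tag{14}
$$

Now let $|\zeta-\omega_k|\le1/20$ and $d=\min_{l\in I_k}|\zeta-\omega_l|\le1/20$. By continuity we may assume that $d>0$. Put $\psi=\phi(\zeta)-p_k(\zeta)$.

By the Hermite–Genocchi formula, a divided difference of order $\ell$ is bounded by the maximum of $|\phi^{(\ell)}|/\ell!$ on the convex hull of its arguments. Hence the interpolation error satisfies
$$
|\psi|\le\tau\Big(\frac{10}9\Big)^{\ell+1}d\Big(\frac3{20}\Big)^{\ell-1}\le\frac54\,\tau d\,6^{1-\ell}. \tag{15}
$$

Next we bound $f(\zeta)=\cot\phi(\zeta)$. For $l\in I_k$, (13) gives $|\phi(\zeta)-l\pi|\ge3\tau d/4$. For any other integer $l$, it gives $|l\pi-k\pi|\ge3\tau/40$, while $|\phi(\zeta)-k\pi|\le\tau/16$. Thus $|\phi(\zeta)-l\pi|\ge\tau d/4$ for every integer $l$.

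For real $u,v$ with $|u|\le\pi/2$, the inequality $\cos2u\le(\sin u/u)^2$ implies
$$
|\cot(u+jv)|^2=1+\frac{\cos2u}{\sin^2u+\sinh^2v}\le1+\frac1{u^2+v^2}.
$$
It follows that $|f(\zeta)|\le1+4/(\tau d)$.

Combining this with (14) and (15), and using $\ell\ge3$, we find
$$
|\psi|\le\frac{5\pi(\ell+1)}{12}\,6^{1-\ell}<0.15,
$$
$$
|f-j|\,|\psi|\le\frac54\Big(\frac{2\pi(\ell+1)}3+4\Big)6^{1-\ell}<0.43 .
$$
Finally, $f+j=e^{j\phi}/\sin\phi$, so that
$$
h_k=e^{j\psi}(\cos\psi-f\sin\psi)=1-(f-j)e^{j\psi}\sin\psi .
$$
Hence $|h_k-1|\le|f-j|\,|\psi|\,e^{2|\psi|}<2/3$, which implies (9). ∎

### B. Main Results

*Case 1: static feedback.*

**Theorem 1.** *Suppose that (3) satisfies Assumption 1. For every $\epsilon>0$, the set $\mathcal C_\epsilon$ is convex and*
$$
\mathcal K_\epsilon\subseteq\mathcal C_\epsilon\subseteq\mathcal K_{\epsilon/250}. \tag{16}
$$
*In particular, $\hat\epsilon=\sup\{\epsilon:\mathcal C_\epsilon\ne\emptyset\}$ satisfies $\hat\epsilon/250\le\epsilon_s\le\hat\epsilon$.*

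Thus one convex feasibility test either proves that no NI gain achieves $\epsilon$, or returns an NI gain that achieves $\epsilon/250$. Since (16) concerns sets of gains, the guarantee survives any further convex constraint on $K$. Examples are a bound on $\|K\|$ and an upper bound on the DC gain $b(0)/a(0)$.

If the plant numerator is $b(s+\eta)$ with $\eta>0$, we may assign the characteristic polynomial $a(s+\eta)$. By Lemma 2, each member of $\mathcal C_\epsilon$ then gives an SNI closed loop with degree of stability at least $\eta+\epsilon/250$. All of its poles lie strictly to the left of the zeros.

The next theorem finds how far past the zeros the poles can be moved when the zeros are equally spaced.

**Theorem 2.** *Fix $r\in\{1,2\}$ and $\eta\in[0,1]$. Consider plants as in Assumption 1, but with numerator $\prod_{k=1}^M((s+\eta)^2+k^2)$. Then*
$$
\frac{r\pi}2\le\liminf_{M\to\infty}\,(\epsilon_s-\eta)\log M
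\le\limsup_{M\to\infty}\,(\epsilon_s-\eta)\log M\le\frac{r\pi}2+7\eta .
$$
*In particular, $\epsilon_s\sim r\pi/(2\log M)$ when $\eta=0$. When $\eta>0$, the same bounds hold if the closed loop is required to be SNI.*

*Case 2: dynamic feedback.*

Let $\hat\rho$ be the supremum of the numbers $\epsilon>0$ for which (10)–(11) are feasible, with $\hat\rho=0$ if there are none.

**Theorem 3.** *Suppose that (3) satisfies Assumption 2.*

1. *If a controller (4) of any order gives energy degree of stability $\rho$, then (10)–(11) are feasible for every $\epsilon\in(0,\rho)$, with $C_1YC_1^T$ equal to the closed-loop DC gain.*
2. *If (10)–(11) hold with $\epsilon>0$, then the controller (12) gives an NI closed loop with DC gain $C_1YC_1^T$, degree of stability at least $\epsilon$, and energy degree of stability at least $\epsilon/3$. This closed loop is SNI if $L+L^T<0$.*

*Consequently, $\hat\rho/3\le\rho_d\le\hat\rho$.*

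*Proof of Theorem 1.* The admissible pairs $(\mu,\nu)$ that satisfy (8) and (9) form a convex set. Since the plant has one control input, $K$ is affine in the coefficients of $a$, and hence in $(c,c\mu)$. If $r=1$, then $c=1$. If $r=2$, then $(c,c\mu)=(1,\mu)/\nu$, and this linear-fractional map preserves convexity. So $\mathcal C_\epsilon$ is convex.

Lemmas 3, 5 and 6 give $\mathcal K_\epsilon\subseteq\mathcal C_\epsilon$.

Now let $K\in\mathcal C_\epsilon$. By Lemma 3 the closed loop is stable and NI. Take any closed-loop pole $j\zeta_i$, and let $\omega_k$ be a node nearest to $\alpha_i$.

If $\omega_k$ is not crowded, then Lemma 4 and (8) give $\beta_i\ge\epsilon/250$.

If $\omega_k$ is crowded, then $|\alpha_i-\omega_k|\le\epsilon/40$. By (7), $h_k(\zeta_i)=0$, so (9) forces $|\zeta_i-\omega_k|>\epsilon/20$. Hence $\beta_i>\epsilon/40$. ∎

*Proof of Theorem 2.* We begin with the upper bound. Let $K\in\mathcal K_\epsilon$, and let
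$$
\theta(\omega)=\sum_{0<|k|\le M}\arctan\frac{\omega-k}{\eta}
$$
be the phase of the numerator, interpreted as a step function when $\eta=0$. Then $0\le\phi-\theta\le\pi$ for $\omega>0$. For $\eta>0$ this follows from the NI property and continuity, and for $\eta=0$ it follows from Lemma 3. By symmetry, $|\phi-\theta|\le\pi$ on the whole line.

Put $\Omega=M+1$ and
$$
v(\omega)=\frac{\Omega-\omega}{(\Omega-\omega)^2+1},\qquad H=\sum_{0<|k|\le M}\frac1{\Omega-k}=\log M+O(1).
$$
For $\beta>0$ and $u=\Omega-\alpha$, the Poisson formula gives
$$
\frac1\pi\int_{\mathbb R}\frac{\beta\,v(\omega)\,d\omega}{(\omega-\alpha)^2+\beta^2}
=\frac u{u^2+(1+\beta)^2}\le\frac1\beta\Big(\frac\pi2-\arctan\frac u\beta\Big). \tag{17}
$$
The inequality is clear for $u\le0$. For $u>0$ it follows from $y/(1+y^2)\le\arctan y$ with $y=\beta/u$.

Summing (17) over the closed-loop poles, we obtain
$$
\frac\epsilon\pi\int v\,d\phi\le\frac{n\pi}2-\phi(\Omega)\le\frac{n\pi}2-\theta(\Omega)\le\frac{r\pi}2+\eta H .
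$$
The total variation of $v$ is 2. Integrating $v\,d(\phi-\theta)$ by parts and applying the equality in (17) to the zeros therefore gives
$$
\frac1\pi\int v\,d\phi\ge\sum_{0<|k|\le M}\frac{\Omega-k}{(\Omega-k)^2+(1+\eta)^2}-2
\ge H-4\sum_{i\ge1}i^{-3}-2\ge H-7 .
$$
Hence $(\epsilon-\eta)(H-7)\le r\pi/2+7\eta$, which proves the upper bound.

For the lower bound, Lemma 2 reduces the problem to $\eta=0$. Fix $\gamma\in(0,1/4)$ and set $\epsilon=(r\pi/2-3\gamma)/\log M$. Take poles $-\epsilon+j\alpha_i$ for $|i|\le M$, where $\alpha_{-i}=-\alpha_i$ and $|\alpha_i-i|\le1/4$. If $r=2$, add a pole at $-\gamma M$. By Lemma 3, it suffices to arrange that $\phi(k)=k\pi$ for $1\le k\le M$.

For $i\ne k$,
$$
\arctan\frac{k-\alpha_i}\epsilon=\frac\pi2\operatorname{sgn}(k-i)-\frac\epsilon{k-i}+O\Big(\frac\epsilon{(k-i)^2}\Big).
$$
Summing over $i$ gives, uniformly in $k$ and in the $\alpha_i$,
$$
\phi(k)-k\pi=\arctan\frac{k-\alpha_k}\epsilon-D_k+O(\epsilon), \tag{18}
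$$
where
$$
D_k=\epsilon\log\frac{M+k}{M-k+1}-(r-1)\arctan\frac k{\gamma M}.
$$

If $r=1$, then $0\le D_k\le\pi/2-3\gamma+O(\epsilon)$. If $r=2$, then $D_k\ge-\pi/2+\arctan\gamma$. In that case also $D_k\le\epsilon\log3$ for $k\le M/2$, and $D_k\le\pi/2-\gamma+O(\epsilon)$ for $k>M/2$. So in both cases $|D_k|\le\pi/2-\gamma/2$ when $M$ is large.

On the faces $\alpha_k=k\mp1/4$, the first term on the right of (18) is $\pm\pi/2+O(\epsilon)$. Thus $\phi(k)-k\pi$ has opposite signs on the $k$th pair of faces of the box of parameters $(\alpha_1,\dots,\alpha_M)$. By the Poincaré–Miranda theorem [17], continuous functions with this property have a common zero. Letting $\gamma\to0$ completes the proof. ∎

*Proof of Theorem 3.* For part 1, let (1) be the closed loop, with $\chi=(x,x_c)$ and storage matrix $\mathcal Y$. Define
$$
\mathcal X=2\epsilon\int_0^\infty e^{\mathcal At}\mathcal Ye^{\mathcal A^Tt}dt .
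$$
Since $e^{\mathcal At}\mathcal Ye^{\mathcal A^Tt}\le E(t)\mathcal Y$, we have
$$
0<\mathcal X\le\frac\epsilon\rho\,\mathcal Y<\mathcal Y,\qquad \mathcal A\mathcal X+\mathcal X\mathcal A^T=-2\epsilon\mathcal Y. \tag{19}
$$
Put $J=[\,I\ \ 0\,]$ and $F=[\,D_c\ \ C_c\,]$. Then $J\mathcal A=AJ+B_2F$, $J\mathcal B=B_1$ and $\mathcal C=C_1J$. Set
$$
Y=J\mathcal YJ^T,\quad W=F\mathcal YJ^T,\quad X=J\mathcal XJ^T,\quad U=F\mathcal XJ^T .
$$
The leading blocks of (2) and (19) give (10) and (11). By Lemma 1, $G(0)=C_1YC_1^T$.

For part 2, use the coordinates $x_1=x_c+Tx=X\xi_1$ and $x_2=x-x_1=(Y-X)\xi_2$. From (12),
$$
Ax+B_2u=N\xi_1+(L-N)\xi_2 .
$$
Since $TB_1=N^TC_1^T$ and $N+Q=-N^T$, the closed loop has the form (1) with
$$
\mathcal Y=\begin{bmatrix}X&0\\0&Y-X\end{bmatrix},\qquad
\mathcal A\mathcal Y=\begin{bmatrix}N&Q\\0&L+N^T\end{bmatrix},
$$
$$
\mathcal B=\begin{bmatrix}N^TC_1^T\\B_1-N^TC_1^T\end{bmatrix},\qquad
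\mathcal C=[\,C_1\ \ C_1\,].
$$
The equality in (2) follows from the equality in (10). The quadratic form of $\mathcal A\mathcal Y+\mathcal Y\mathcal A^T$ at $(\xi_1,\xi_2)$ is
$$
-\|\xi_1-\xi_2\|_Q^2+\xi_2^T(L+L^T)\xi_2 .
$$
As $Q\ge2\epsilon Y$, this form is negative semidefinite. It is negative definite if $L+L^T<0$.

Now let $w=0$, $V_1=\|\xi_1\|_X^2$ and $V_2=\|\xi_2\|_{Y-X}^2$. Then $V_1+V_2$ is twice the stored energy, and
$$
\dot V_1+\dot V_2\le-\|\xi_1-\xi_2\|_Q^2,\qquad \dot V_2\le-\|\xi_2\|_Q^2 .
$$
For any constant $\kappa\ge1$, it follows that
$$
\begin{aligned}
\frac d{dt}(V_1+\kappa V_2)
&\le-2\epsilon\big[\|\xi_1-\xi_2\|_X^2+(\kappa-1)\|\xi_2\|_X^2+(\kappa-1)V_2\big]\\
&\le-2\epsilon(1-1/\kappa)(V_1+\kappa V_2).
\end{aligned}
$$
The last step minimizes the first two terms in the bracket over $\xi_2$. Hence
$$
E(t)\le\kappa\,e^{-2\epsilon(1-1/\kappa)t}\qquad\text{for all }\kappa\ge1,\ t\ge0. \tag{20}
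$$

Since $\kappa$ is arbitrary, the degree of stability is at least $\epsilon$. Taking $\kappa=\max(1,2\epsilon t)$ in (20) gives
$$
2\epsilon\int_0^\infty E(t)\,dt\le1+\int_1^\infty ye^{1-y}dy=3 .
$$
So $\rho\ge\epsilon/3$. The remaining assertions follow from Lemma 1. ∎

**Remark 1.** Suppose that (10) has a solution $(Y_0,W_0)$ with $Y_0>0$ and strict inequality. Mix any solution $(Y,W,X,U)$ of (10)–(11) with $(Y_0,W_0,Y_0/2,W_0/2)$, giving the latter a small weight. This makes (10) strict at an arbitrarily small cost in $\epsilon$. Thus the bounds on $\rho_d$ also hold when the closed loop must be SNI.

**Remark 2.** If a closed loop satisfies $E(t)\le\kappa e^{-2\alpha t}$ with $\alpha>0$, then $E\le1$ gives $\rho\ge\alpha/(1+\log\kappa)$. By Theorem 3, $\kappa\ge e^{\alpha/\hat\rho-1}$. A decay rate far beyond $\hat\rho$ therefore requires an exponentially large transient constant, whatever the controller order.

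## V. Illustrative Examples

**Example 1.** Let $\omega_k=\tan(k\pi/n)$. By Lemma 3, the polynomial $(s+1)^n$ is admissible, so $\epsilon_s\ge1$ although every zero lies on the imaginary axis. On the other hand, $\phi(\omega_1)=\pi$ and Lemma 4 give $\max_kq_k\ge\pi/\omega_1$ for every stabilizing NI gain. Imposing (8) at all nodes would therefore lose a factor of order $n$. This is why crowded nodes need the separate condition (9).

**Example 2.** Take the plant of Theorem 2 with $r=1$ and $\eta=0$. The matrix $A_q=A-BC_1A$ has characteristic polynomial $s\,b(s)$. In complex modal coordinates, $A_q=\operatorname{diag}(jk)$ and $B$ is a vector of ones.

Let $\Gamma_{kl}=1/(j(k-l))$ for $k\ne l$, with zero diagonal. Hilbert's inequality [18] states that $\|\Gamma\|\le\pi$. For $0<\epsilon<1/(4\pi)$, choose
$$
Y=I,\quad L=A_q-BB^*,\quad X=\tfrac12I+2\epsilon\Gamma,\quad N=A_qX-\epsilon BB^* .
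$$
By conjugate symmetry, these correspond to real matrices in the original coordinates. Condition (10) holds because $C_1A_q=0$ and $C_1B=1$. Also $0<X<Y$ and $N+N^*=-2\epsilon I$.

Thus $\hat\rho\ge1/(4\pi)$ for every $M$, whereas $\epsilon_s\to0$. The controller in Theorem 3 cannot be replaced by a static gain at the cost of any universal factor.

**Example 3.** The non-collocated plant studied in [7] is
$$
A=\begin{bmatrix}-1&0&-1\\1&0&-1\\-1&2&1\end{bmatrix},\quad
B_1=\begin{bmatrix}1\\1\\1\end{bmatrix},\quad
B_2=\begin{bmatrix}0\\1\\1\end{bmatrix},\quad
C_1=[\,1\ \ 1\ \ 0\,].
$$
There the perturbation method stops at $\sqrt7-1\approx1.6458$. The poles can be moved further. The gain $K=[\,2\ \ {-2}\ \ {-4}\,]$ places all of them at $-2$ and gives $G(s)=2(s+1)/(s+2)^2$. This is SNI, since $-\operatorname{Im}G(j\omega)=2\omega^3/(\omega^2+4)^2$.

The value $\sqrt7-1$ does, however, limit the decay of energy. Put $\lambda=1-\sqrt7$ and $\xi=-(6,\lambda,-\lambda)^T/(6+4\lambda)$. Then
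$$
B_2^T\xi=0,\qquad v:=A^T\xi=\lambda\xi+C_1^T,\qquad \xi^TB_1>0 .
$$
By (10), $v^TYC_1^T=-\xi^TB_1<0$. Hence $|\lambda|\,\|\xi\|_Y=\|v-C_1^T\|_Y\ge\|v\|_Y$. By (11),
$$
\epsilon\|\xi\|_Y^2\le-v^TX\xi\le|\lambda|\,\|\xi\|_Y^2 .
$$
Theorem 3 now shows that no controller (4), of any order, has energy degree of stability above $\sqrt7-1$.

## VI. Conclusions

For undamped collocated SISO plants, maximizing the degree of stability over static NI gains is a convex problem up to a factor of 250, and the optimum has been found asymptotically for equally spaced zeros. For MIMO plants with a disturbance matrix of full column rank, the best energy decay rate under LTI state feedback of any order is determined within a factor of 3 by LMIs of plant size. Neither constant is claimed to be optimal. The static problem with general damped zeros, or without collocation, is not settled here.
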